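\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\cZ{\mathcal{Z}}
\def\cH{\mathcal{H}}
\def\cR{\mathcal{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The price of finite preview in constrained linear tracking and its relation to harmonic artificial references}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Harmonic model predictive control can preserve the shape of a sinusoidal reference that violates the constraints, but it has no such guarantee for arbitrary references known only a few samples ahead. This article determines what a controller can guarantee in that situation. We consider a controllable linear system with independent inputs, compact convex constraints from which the origin can be reached in $N_0$ steps, and a bounded reference that satisfies the dynamics. The stage cost is the $p$-th power of a seminorm of the tracking error plus an arbitrary nonnegative, convex, Lipschitz term. The answer depends on the largest order $k$ of a zero of the penalized output on the unit circle. If $k\ge1$ and the optimal cost per sample in hindsight is at most $\varepsilon$, the least worst-case regret per sample with preview $N\ge N_0$ is of order $\min\{\varepsilon^{1/(kp)},1/N\}$. For $k=p=1$, the lower bound requires a large enough Lipschitz constant. A finite competitive ratio is attainable if and only if $p=1$ and $k\le1$. Without the Lipschitz term, and for finite $k$, the condition is $kp\le1$. The rate $\varepsilon^{1/(kp)}$ is attained with preview $N_0$, under the same constraints as the benchmark, by displacing the reference with harmonic signals.
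\end{abstract}

\section{Introduction}

Artificial references allow model predictive control (MPC) to deal with references that change online or violate the constraints \cite{tutorial}. They were developed for set-points in \cite{limon08} and for periodic signals in \cite{limon16,kohler20}. These formulations converge to the best admissible approximation of the reference. Their limitation is that this guarantee relies on a description of the whole future of the reference.

Harmonic MPC (HMPC) uses a sinusoid as the artificial reference \cite{hmpc}. In \cite{source}, Krupa, Limon, Bemporad and Alamo extend it to sinusoidal references. They observe that suitable weights make the system follow a displaced copy of a non-admissible reference, so that its shape is retained. They also apply the controller to arbitrary references of which only $N$ future samples are known. Their simulations show good tracking with short horizons, but they note that resemblance to the reference is then not guaranteed. This raises two questions. Can a controller with finite preview preserve the shape of an arbitrary reference almost as well as one that knows the whole future? Are harmonic signals the right artificial references for this purpose?

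The literature on online control compares controllers with the optimum in hindsight. Competitive ratios are obtained in \cite{goel,shi} for strongly convex costs and systems without state constraints. With constraints, \cite{nonhoff} bounds the regret by the variation of the costs, \cite{li} compares with fixed linear policies, and \cite{lin22} analyzes MPC under regularity conditions on the active constraints. For costs that are only convex, competitive algorithms are known for \emph{convex function chasing}, in which a point without dynamics pays for the distance it moves \cite{friedman,bubeck,argue,sellke}. If the distance is squared, convexity alone is not enough \cite{beyond}.

In this paper, we answer both questions for constrained linear systems. Distortion is measured by a linear function of the tracking error, raised to a power $p\ge1$, and an arbitrary convex Lipschitz cost may be added. Let $k$ be the largest order of a zero of the distortion on the unit circle. Under the assumptions of Section~\ref{sec:setting}, we prove the following.
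\begin{itemize}
\item For $k\ge1$, the least worst-case regret per sample is of order $\min\{\varepsilon^{1/(kp)},1/N\}$, where $\varepsilon$ bounds the optimal cost per sample (Theorem~\ref{th:law}). The lower bound holds for every system in the class, provided that the Lipschitz constant is large enough when $k=p=1$.
\item A finite competitive ratio is attainable if and only if $p=1$ and $k\le1$ (Corollary~\ref{cor:ratio}). The condition $k\le1$ says that the persistent modes left unpenalized are pure harmonics. If there is no added cost and $k$ is finite, the condition becomes $kp\le1$ (Theorem~\ref{th:pure}).
\item For $1\le k<\infty$, a harmonic displacement of the reference attains the rate $\varepsilon^{1/(kp)}$ with a fixed preview (Theorem~\ref{th:perf}). Whenever the lower bound applies, more preview does not improve this order until $N$ reaches $\varepsilon^{-1/(kp)}$.
\end{itemize}
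To our knowledge, this is the first characterization of the constrained linear systems that admit a competitive controller for general convex costs.

Two online algorithms are borrowed: the chasing algorithm of Sellke \cite{sellke}, and the averaging of fixed-horizon plans \cite{afhc,sfhc}. The new ingredients are a causal way to repair a plan without any constraint margin, a reduction of weakly distorted signals to slowly modulated harmonics, and the lower bounds. The results concern performance under nominal conditions. We make no claim about computational cost, which for the algorithm of \cite{sellke} grows with time.

\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\|\cdot\|_{\ell^p}$ for the $\ell^p$ norm of a sequence, and $(a)_+\doteq\max\{a,0\}$. The delay operator is $(qs)(t)\doteq s(t-1)$, and $\Delta\doteq1-q$. For $z=(x,u)$ we write $z_x\doteq x$ and $z_u\doteq u$. The letter $c$ denotes positive constants that may change from line to line. They depend only on the data $(A,B,C,\cZ,N_0,\rho_2,p,L)$ introduced below, and never on $N$, $T$, $\varepsilon$, the reference or the added costs. We write $a\asymp b$ if $a\le cb$ and $b\le ca$.

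\section{Undistorted signals}\label{sec:setting}

Consider the system
\begin{equation}\label{eq:model}
x(t+1)=Ax(t)+Bu(t),\quad z(t)\doteq(x(t),u(t))\in\cZ,
\end{equation}
with $x\in\R^n$ and $u\in\R^m$, where $(A,B)$ is controllable and $B$ has full column rank. Let $G\doteq[A\;B]$. A \emph{trajectory} is a sequence with $z_x(t+1)=Gz(t)$. It is \emph{admissible} if it lies in $\cZ$.

\begin{assumption}\label{ass}
The set $\cZ$ is compact and convex, and lies between the balls of radii $\rho_0>0$ and $\rho_1$ centered at the origin. There is an integer $N_0\ge1$ such that every $w\in\cZ$ has a \emph{recovery plan}, i.e., an admissible trajectory $(w^j)_{j\ge0}$ with $w^0=w$ and $w^j=0$ for $j\ge N_0$.
\end{assumption}

\begin{remark}
Let $\cZ'$ be any compact convex set with the origin in its interior. The pairs $(x,u)$ that are feasible for an MPC with constraint set $\cZ'$, horizon $N_0>n$ and terminal state zero form a set $\cZ$ that satisfies Assumption~\ref{ass}. The controller and the benchmark are both subject to this same set. Section~\ref{sec:case} shows that recovery plans cannot be dispensed with.
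\end{remark}

Fix a matrix $C$ and scalars $p\ge1$, $L\ge0$ and $\rho_2\ge2\rho_1$. A \emph{scenario} consists of
\begin{itemize}
\item an initial state with $(x(0),u)\in\cZ$ for some $u$;
\item a reference trajectory with $\|r(t)\|\le\rho_2$, which need not be admissible;
\item convex, nonnegative, $L$-Lipschitz functions $f_t$ on $\R^{n+m}$, which we take to be zero if $L=0$.
\end{itemize}
The stage cost and the accumulated cost are
\begin{equation}\label{eq:cost}
\ell_t(z)\doteq\|C(z-r(t))\|^p+f_t(z),\quad J_T\doteq\sum_{t=0}^{T-1}\ell_t(z(t)).
\end{equation}
The first term penalizes distortion. The second can model an offset cost, a target zone or an economic cost. Distortion measures with memory, such as the increments of $z-r$, fit this form after a state augmentation (Section~\ref{sec:case}).

A \emph{controller with preview $N$} is a deterministic rule that computes $u(t)$ from $x(0)$ and $(r(s),f_s)_{s\le t+N}$, and that satisfies \eqref{eq:model} in every scenario. We compare it with $J_T^*$, the minimum of $J_T$ over all admissible trajectories, with free initial state.

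\begin{definition}[Index]
A trajectory $e(\cdot)$, defined for all integer times, is \emph{undistorted} if $Ce(t)=0$ for all $t$. The \emph{index} $k\in\{0,1,\dots,\infty\}$ is the supremum of the integers $j\ge1$ for which there is a complex undistorted trajectory $\lambda^tP(t)$, with $|\lambda|=1$ and $P$ a nonzero polynomial of degree $j-1$. If there is none, $k=0$. We denote by $\cH$ the space of real undistorted trajectories that are finite sums of harmonics $\re(\lambda^t\phi_0)$, $|\lambda|=1$.
\end{definition}

The index has an algebraic description. Fix $K$ with $(A+BK)^n=0$, and let $v\doteq u-Kx$. Then $x(t)=\sum_{j=1}^n(A+BK)^{j-1}Bv(t-j)$. Hence the trajectories are the sequences $z=M(q)v$, where $M$ is a polynomial matrix of degree at most $n$ with $[-K\;\,I]M=I$.

Add zero rows to $C$, if needed, so that it has at least $m$ rows. Let $CM=USV$ be the Smith form \cite{kailath}: $U$ and $V$ are real polynomial matrices with polynomial inverses, and $S$ is rectangular diagonal with entries $\pi_1,\dots,\pi_m$. If $M_i$ are the columns of $MV^{-1}$ and $\xi\doteq V(q)v$, then
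\begin{equation}\label{eq:smith}
z=\sum_{i=1}^mM_i(q)\xi_i,\qquad Cz=U(q)S(q)\xi .
\end{equation}

\begin{proposition}\label{prop:index}
The index is infinite if and only if some $\pi_i$ is zero. Otherwise, it is the largest multiplicity of a root of $\pi_1,\dots,\pi_m$ on the unit circle. In that case $\cH$ is spanned by the real and imaginary parts of $\lambda^tM_i(\lambda^{-1})$, where $|\lambda|=1$ and $\pi_i(\lambda^{-1})=0$.
\end{proposition}
\begin{proof}
By \eqref{eq:smith}, $z$ is undistorted if and only if $\pi_i(q)\xi_i=0$ for all $i$. The maps between $z$ and $\xi$ are polynomial in $q$ in both directions, so they preserve the form $\lambda^tP(t)$ and the degree of $P$. Finally, $\pi_i(q)$ annihilates such a scalar signal of degree $j-1$ if and only if $(1-\lambda q)^j$ divides $\pi_i$.
\end{proof}

Thus, $k$ is the largest order of a zero of the output $Cz$ on the unit circle, and it is finite exactly when the system with this output is left invertible. For $1\le k<\infty$, we let $d\doteq\dim\cH$ and collect a basis of $\cH$ in the columns of $\Phi(t)$, scaled so that $\|\Phi(t)\|\le1$ for all $t$.

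\section{Predictive control for arbitrary references}

The controller has two layers. A planner chooses points $w_t\in\cZ$ that need not satisfy the dynamics. Their \emph{defects} are
\[
\delta_0\doteq0,\qquad \delta_t\doteq(w_t)_x-Gw_{t-1}.
\]
A tracking layer, which receives these points $N_0$ samples in advance, turns them into an admissible trajectory.

The points $w_t$ may lie on the boundary of $\cZ$, where there is no room to correct a defect. The tracking layer makes room in advance by moving a small fraction of the motion onto a recovery plan. Convex interpolation is a classical tool in constrained tracking \cite{blanchini}. Here the fraction is proportional to the coming defect, so no permanent margin is lost. Let
\[
\gamma\doteq\sum_{j=0}^{n-1}\left\|\begin{bmatrix}I\\K\end{bmatrix}(A+BK)^j\right\|,\quad
\kappa\doteq\min\left\{\frac1{2n},\frac{\rho_0}{6\gamma\rho_1}\right\}.
\]
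Set $\nu_t=\mu_t=1$ for $0\le t\le N_0$ and, for $t>N_0$,
\[
\nu_t\doteq\min\left\{1,\frac{\|\delta_t\|}{\kappa\rho_1}\right\},\quad
\mu_t\doteq\max\{\nu_t,(1-\kappa)\mu_{t-1}\}.
\]
Let $\bar\mu_t\doteq\max_{0\le j\le N_0}\mu_{t+j}$, and let $(w_t^j)_j$ be a recovery plan of $w_t$. For $t<N_0$ the system follows a recovery plan, so that $x(N_0)=0$. For $t\ge N_0$ we apply
\begin{subequations}\label{eq:law}
\begin{align}
\bar z(t)&=(1-\bar\mu_t)w_t+\sum_{j=0}^{N_0-1}(\bar\mu_{t-j}-\bar\mu_{t-j-1})_+\,w_{t-j}^j,\label{eq:mix}\\
u(t)&=\bar z_u(t)+K(x(t)-\bar z_x(t)).
\end{align}
\end{subequations}
The proofs of the following results are given in the appendix.

\begin{lemma}\label{lem:track}
For every sequence $w_t\in\cZ$, the law \eqref{eq:law} gives $z(t)\in\cZ$ for all $t$. Moreover, for $a\in\{1,p\}$ and all $T$,
\[
\sum_{t<T}\|z(t)-w_t\|^a\le c\Big(1+\sum_{t<T}\|\delta_t\|^a\Big).
\]
\end{lemma}

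The costs $\ell_t$ are uniformly Lipschitz on $\cZ$. Lemma~\ref{lem:track} therefore provides a constant $\Lambda\ge1$ such that
\begin{equation}\label{eq:penalty}
J_T\le\Lambda+\sum_{t<T}\big(\ell_t(w_t)+\Lambda\|\delta_t\|\big).
\end{equation}
We use two planners to keep the right-hand side small.

The \emph{harmonic planner} is defined for $1\le k<\infty$. Its artificial reference is $r(t)+\Phi(t)\theta$, an undistorted copy of the reference. We assign to $\theta\in\R^d$ the convex, nonnegative cost
\begin{equation}\label{eq:h}
h_t(\theta)\doteq\min_{w\in\cZ}\big\{\ell_t(w)+\Lambda'\|w-r(t)-\Phi(t)\theta\|\big\},
\end{equation}
where $\Lambda'\doteq\Lambda(1+\|G\|)$. By \cite[Theorem~1.1]{sellke}, applied with the norm $\Lambda\|\cdot\|$, there is a rule that selects $\theta_t$ from $h_0,\dots,h_t$ and satisfies
\begin{multline}\label{eq:sellke}
\sum_{t<T}\big(h_t(\theta_t)+\Lambda\|\theta_t-\theta_{t-1}\|\big)\\
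\le(d+1)\sum_{t<T}\big(h_t(\theta^\circ_t)+\Lambda\|\theta^\circ_t-\theta^\circ_{t-1}\|\big)
\end{multline}
for all convex $h_t:\R^d\to[0,\infty)$, all $T$ and all sequences $\theta^\circ_t$, where $\theta_{-1}=\theta^\circ_{-1}=0$. The planner uses this rule and takes $w_t$ as a minimizer in \eqref{eq:h} for $\theta=\theta_t$. The resulting controller has preview $N_0$.

The \emph{block planner} follows \cite{afhc,sfhc}. Given $N\ge N_0$, let $H\doteq N-N_0+1$. For each $j\in\{0,\dots,H-1\}$, divide the time axis into blocks that start at $t=0$ and at the times $t\equiv j \pmod H$. On each block $[a,b]$, minimize
\begin{equation}\label{eq:block}
\sum_{t=a}^b\ell_t(w_t)+\Lambda\|w_a-r(a)\|+\Lambda\|G\|\,\|w_b-r(b)\|
\end{equation}
over admissible trajectories with free initial state. The planner returns the average of the $H$ sequences obtained. The resulting controller has preview $N$.

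\subsection{Properties of the formulation}

The next lemma explains the role of harmonic signals. Every bounded trajectory with little distortion is close to an element of $\cH$ with slowly varying parameters.

\begin{lemma}\label{lem:harm}
Let $e(\cdot)$ be a trajectory on $0\le t<T$ with $\|e(t)\|\le\rho_1+\rho_2$, and let $D\doteq\sum_{t<T}\|Ce(t)\|$.
\begin{enumerate}
\item If $k=0$, then $\sum_{t<T}\|e(t)\|^a\le c(1+\sum_{t<T}\|Ce(t)\|^a)$ for $a\in\{1,p\}$.
\item If $1\le k<\infty$, there are $\theta^\circ_t\in\R^d$, with $\theta^\circ_{-1}=0$, such that
\begin{multline*}
\sum_{t<T}\big(\|e(t)-\Phi(t)\theta^\circ_t\|+\|\theta^\circ_t-\theta^\circ_{t-1}\|\big)\\
\le c\,T^{1-1/k}(1+D)^{1/k}.
\end{multline*}
\end{enumerate}
\end{lemma}

\begin{theorem}[Performance]\label{th:perf}
Let Assumption~\ref{ass} hold. Both controllers satisfy the constraints, and the following bounds hold for every scenario and $T\ge1$.
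\begin{enumerate}
\item If $1\le k<\infty$, the harmonic planner gives
\[
J_T\le cJ_T^*+c\,T^{1-1/(kp)}(1+J_T^*)^{1/(kp)}.
\]
\item For any $k$ and $N\ge N_0$, the block planner gives
\[
J_T\le J_T^*+cT/N+cN.
\]
If $k=0$, the term $cT/N$ can be replaced by $c\,T^{1-1/p}(J_T^*)^{1/p}/N$.
\end{enumerate}
\end{theorem}

For $k=p=1$, the first bound reads $J_T\le cJ_T^*+c$. The harmonic planner also recovers the shape of the reference exactly whenever some harmonic displacement of it fits the constraints, even if it touches them.

\begin{corollary}[Shape recovery]\label{cor:shape}
Let Assumption~\ref{ass} hold, $L=0$ and $1\le k<\infty$. Suppose that some $\phi\in\cH$ satisfies $r(t)+\phi(t)\in\cZ$ for all large $t$. Then, with the harmonic planner, $z(t)-r(t)-\phi_\infty(t)\to0$ for some $\phi_\infty\in\cH$.
\end{corollary}

\section{The price of finite preview}

We now compare these bounds with the best that any controller can do, whatever its structure or memory.

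\begin{definition}[Regret and competitive ratio]
For $\varepsilon>0$, let
\[
\cR_N(\varepsilon)\doteq\inf\,\sup\,\limsup_{T\to\infty}\frac{J_T-J_T^*}{T}.
\]
The infimum is over controllers with preview $N$, and the supremum is over scenarios with $\limsup_TJ_T^*/T\le\varepsilon$. A controller is \emph{competitive}, with ratio $\beta\ge1$, if there is a $\beta'$ such that $J_T\le\beta J_T^*+\beta'$ for all scenarios and all $T$.
\end{definition}

\begin{theorem}[Regret law]\label{th:law}
Let Assumption~\ref{ass} hold and $L>0$. For $N\ge N_0$ and $\varepsilon>0$,
\[
\cR_N(\varepsilon)\asymp
\begin{cases}
\min\{\varepsilon^{1/(kp)},\,1/N\},&1\le k\le\infty,\\[2pt]
\min\{\varepsilon^{1/p},\,1\}/N,&k=0,
\end{cases}
\]
where $\varepsilon^{1/\infty}\doteq1$. The lower bound is subject to a restriction in two cases. If $p=1$ and $k\le1$, it requires $L\ge L_0$, where $L_0$ depends only on $(A,B,C,\cZ)$. If $p>1$ and $k=0$, it requires $N\varepsilon^{1-1/p}\le1$.
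\end{theorem}

\begin{corollary}[Competitive ratio]\label{cor:ratio}
Let Assumption~\ref{ass} hold and $L>0$. A competitive controller with finite preview exists if and only if $p=1$ and $k\le1$, and then preview $N_0$ suffices. If $p=1$ and $k=0$, the ratio $1+c/N$ is attainable for $N\ge N_0$. If $p=k=1$ and $L\ge L_0$, the ratio is at least $1+c$ for every $N$.
\end{corollary}
\begin{proof}
The positive statements follow from Theorem~\ref{th:perf}. A controller with ratio $\beta$ gives $\cR_N(\varepsilon)\le(\beta-1)\varepsilon$, where we may assume $N\ge N_0$. Letting $\varepsilon\to0$ in Theorem~\ref{th:law} proves the other statements.
\end{proof}

The lower bounds of Theorem~\ref{th:law} use the costs $f_t$. For fixed $N$ and $1<kp<\infty$, the same exponent is forced by non-admissible references alone, which is the situation considered in \cite{source}.

\begin{theorem}[Pure tracking]\label{th:pure}
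Let Assumption~\ref{ass} hold, $L=0$ and $k<\infty$. A competitive controller with finite preview exists if and only if $kp\le1$, and then preview $N_0$ suffices. If $kp>1$, then for every $N\ge N_0$ there is a $c_N>0$ such that
\[
c_N\,\varepsilon^{1/(kp)}\le\cR_N(\varepsilon)\le c\,\varepsilon^{1/(kp)},\qquad0<\varepsilon\le1.
\]
\end{theorem}

\begin{remark}
The exponent has a simple interpretation. With knowledge of the future, a harmonic displacement of fixed size can be built up over $\tau$ samples at a cost of order $\tau^{-kp}$ per sample. A controller that learns late which displacement is needed pays a constant. If this happens every $\tau$ samples, then $\varepsilon$ is of order $\tau^{-kp}$ and the regret is of order $1/\tau$. Theorem~\ref{th:perf} shows that no scenario is worse.
\end{remark}

\section{Case study}\label{sec:case}

\subsection{The index of common costs}

Let $e\doteq z-r$. To penalize a filtered error, take $z(t-1)$ as the state and $u(t)$ as the input, and require both $z(t-1)$ and $z(t)$ to lie in $\cZ$. This system is again controllable, has an input matrix of full column rank, and satisfies Assumption~\ref{ass} with $N_0+1$. Repeating the construction covers any distortion $\pi(q)e$ with $\pi$ a nonzero scalar polynomial. Since $\pi(q)$ commutes with $M(q)$, the index is the largest multiplicity of a root of $\pi$ on the unit circle.

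\begin{table}[ht]
\centering
\caption{Index of some distortion measures ($0<\omega<\pi$).}\label{tab}
\begin{tabular}{lll}
\toprule
Distortion & Space $\cH$ & $k$\\
\midrule
$e$ & $\{0\}$ & 0\\
$\Delta e$ & steady states & 1\\
$\Delta(1-2q\cos\omega+q^2)e$ & HMPC signals of frequency $\omega$ & 1\\
$\Delta^je$, $j\ge1$ & steady states & $j$\\
\bottomrule
\end{tabular}
\end{table}

The second row of Table~\ref{tab} extends the notion of shape in \cite{source} to arbitrary references: a displacement of the center is free, and any other deviation is penalized. With $p=1$, the total distortion is within a constant factor of the least possible one, up to an additive constant. This remains true if an offset cost $f_t(z)=\alpha\|z-r(t)\|$ is added, uniformly in $\alpha\in[0,L]$. With $p=2$, Theorem~\ref{th:pure} rules out any such factor.

For the fuel cost $\|u-r_u\|$, the undistorted trajectories are the free responses. The index is then the size of the largest Jordan block of $A$ on the unit circle. An undamped oscillator admits a competitive controller. A double integrator does not, and for fixed $N$ its regret is of order $\sqrt\varepsilon$ as $\varepsilon\to0$.

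\subsection{Comparison with a plain receding horizon}

Take $x(t+1)=x(t)+u(t)$ with $|x|\le1$, $|x+u|\le1$ and $\ell_t=|u|+|x-1|/(2N)$, so that $k=p=1$. Consider the MPC that minimizes the sum of the known stage costs. Any move saves at most half of its own cost within the preview, so from $x(0)=0$ this controller never moves. It pays $1/(2N)$ per sample, although $J_T^*=0$. The harmonic planner has bounded total cost.

\subsection{The need for recovery plans}

Take $x(t+1)=2x(t)+u(t)$, $\cZ=[-1,1]^2$, $C=I$, $p=1$, $L=0$ and $x(0)=0$. Here $k=0$, but the equilibrium $(1,-1)$ has no recovery plan. If $r\equiv(1,-1)$, then $J_T^*=0$, so a competitive controller must give $x(t)\to1$.

Now modify the reference to $r(t_1)=(1,-2)$ and $r(t)=0$ for $t>t_1$. The trajectory equal to $(1-2^{t-t_1},-1)$ before $t_1$, and to zero from $t_1$ on, costs at most $1+\sqrt5$. The state $x(t_1-N)$ of the controller is not affected by the modification, and $1-x$ can at most double in each sample. Hence the time that $x$ stays above $1/2$ after $t_1$ is unbounded as $t_1\to\infty$. No controller with finite preview is competitive.

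\section{Conclusions}

For linear systems with recoverable convex constraints, the price of finite preview is governed by the zeros of the penalized output on the unit circle. When these zeros are simple and the penalty is a norm, the shape of an arbitrary reference can be preserved within a constant factor of the optimum in hindsight. Repeated zeros or higher powers lead to the exponent $1/(kp)$. In both cases the upper bound is attained by a harmonic displacement of the reference, with a preview that does not depend on the reference. This gives theoretical support to the use of harmonic artificial references for arbitrary trajectories proposed in \cite{source}, although the controller analyzed here is a different one. The best constants, the two ranges excluded from the lower bound of Theorem~\ref{th:law}, and the effect of disturbances remain to be studied.

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:track}]
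We write $\bar z$ as an average of sequences $z_\omega$, $\omega\in(0,1]$. If $\omega>\bar\mu_t$, let $z_\omega(t)\doteq w_t$. Otherwise, let $t'\ge0$ be the smallest time such that $\bar\mu_s\ge\omega$ for all $s\in[t',t]$. Set $z_\omega(t)\doteq0$ if $t'=0$, and $z_\omega(t)\doteq w_{t'}^{t-t'}$ if $t'\ge1$.

Suppose that $\bar\mu_{t'-1}<\omega\le\bar\mu_{t'}$. Then $\mu_s<\omega$ for $t'-1\le s<t'+N_0$, and $\mu_{t'+N_0}\ge\omega$. The second fact gives $\bar\mu_s\ge\omega$ on $[t',t'+N_0]$, so a recovery plan is always completed once it is started. Comparing with \eqref{eq:mix}, we get $\bar z(t)=\int_0^1z_\omega(t)\,d\omega$ for $t\ge N_0$. The first fact shows that $z_\omega(t)=0$ whenever $\omega\le\mu_t$. By convexity,
\begin{equation}\label{eq:room}
\bar z(t)\in(1-\mu_t)\cZ,\qquad\|\bar z(t)-w_t\|\le2\rho_1\bar\mu_t .
\end{equation}

For $t>N_0$, the defect of $z_\omega$ at time $t$ falls into three cases.
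\begin{itemize}
\item If $\omega>\bar\mu_{t-1}$, then $z_\omega(t-1)=w_{t-1}$ and $z_\omega(t)=w_t$, so the defect is $\delta_t$.
\item If $\omega\le\min\{\bar\mu_{t-1},\bar\mu_t\}$, the defect is zero.
\item If $\bar\mu_t<\omega\le\bar\mu_{t-1}$, then $\mu_t<\omega\le\mu_{t-1}$. Hence $z_\omega(t-1)=0$ and the defect has norm at most $\rho_1$. These values of $\omega$ have measure at most $\kappa\mu_{t-1}\le2\kappa\mu_t$.
\end{itemize}
If $\nu_t=1$, then $\bar\mu_{t-1}=1$ and the first case is empty. Otherwise, $\|\delta_t\|=\kappa\rho_1\nu_t\le\kappa\rho_1\mu_t$. The defect $\bar\delta_t$ of $\bar z$ therefore satisfies $\|\bar\delta_t\|\le3\kappa\rho_1\mu_t$.

The error $\tilde x\doteq x-\bar z_x$ obeys $\tilde x(N_0)=0$ and $\tilde x(t)=(A+BK)\tilde x(t-1)-\bar\delta_t$. For $j<n$ we have $\mu_{t-j}\le(1-\kappa)^{-j}\mu_t\le2\mu_t$. Since $(A+BK)^n=0$,
\[
\|z(t)-\bar z(t)\|\le6\gamma\kappa\rho_1\mu_t\le\rho_0\mu_t .
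\]
With \eqref{eq:room}, this gives $z(t)\in(1-\mu_t)\cZ+\mu_t\cZ=\cZ$ and $\|z(t)-w_t\|\le3\rho_1\bar\mu_t$. Both statements also hold for $t<N_0$, where $\bar\mu_t=1$.

Finally, $\mu_t\le\sum_{s\le t}(1-\kappa)^{t-s}\nu_s$, so Young's inequality yields
\[
\sum_{t<T}\bar\mu_t^a\le(N_0+1)\,\kappa^{-a}\sum_{t<T+N_0}\nu_t^a .
\]
We bound $\nu_t$ by $1$ if $t\le N_0$ or $t\ge T$, and by $\|\delta_t\|/(\kappa\rho_1)$ otherwise.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:harm}]
We first recall a discrete form of the classical Landau--Kolmogorov inequality. For finitely supported $s$ and $1\le k<\infty$,
\begin{equation}\label{eq:LK}
\|\Delta s\|_{\ell^1}\le2^{k-1}\|s\|_{\ell^1}^{1-1/k}\|\Delta^ks\|_{\ell^1}^{1/k}.
\end{equation}
Indeed, let $s\ne0$ and $a_j\doteq\|\Delta^js\|_{\ell^1}>0$. For an integer $h\ge1$, the identity $h\Delta=1-q^h+\sum_{j=0}^{h-1}(1-q^j)\Delta$ gives $a_1\le2a_0/h+(h-1)a_2/2$. Taking $h=\lceil2\sqrt{a_0/a_2}\rceil$, we get $a_1^2\le4a_0a_2$. Applied to $\Delta^{j-1}s$, this shows that $2^{j^2}a_j$ is log-convex in $j$, which implies \eqref{eq:LK}.

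Let $v\doteq e_u-Ke_x$ on $[0,T)$ and $v\doteq0$ elsewhere. Let $\tilde e\doteq M(q)v$ and $\xi\doteq V(q)v$. The sequence $\tilde e$ is bounded by $c$, is supported in $[0,T+n)$, and equals $e$ on $[n,T)$. Replacing $e$ by $\tilde e$ thus changes each sum in the statement by at most $c$.

Write $\pi_i=\hat\pi_i\pi_i^\circ$, where $\pi_i^\circ=\prod_\lambda(1-\lambda q)^{k_{i\lambda}}$ collects the roots on the unit circle and $k_{i\lambda}\le k$. The Laurent series of $1/\hat\pi_i$ on the unit circle is absolutely summable. Since $U^{-1}$ is polynomial, \eqref{eq:smith} gives
\begin{equation}\label{eq:xi}
\|\pi_i^\circ(q)\xi_i\|_{\ell^a}\le c\,\|C\tilde e\|_{\ell^a},\qquad a\in\{1,p\}.
\end{equation}
If $k=0$, then $\pi_i^\circ=1$ for all $i$, and the first claim follows from $\tilde e=\sum_iM_i(q)\xi_i$.

Now let $k\ge1$ and $E\doteq T^{1-1/k}(1+D)^{1/k}$. Since $D\le cT$, we have $1+D\le cE$. If $\pi_i^\circ=1$, then \eqref{eq:xi} gives $\|M_i(q)\xi_i\|_{\ell^1}\le cE$.

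For any other $i$, the polynomials $\pi_i^\circ/(1-\lambda q)^{k_{i\lambda}}$ have no common root. They therefore have multiples $b_{i\lambda}$ with $\sum_\lambda b_{i\lambda}=1$. Define $s_{i\lambda}$ by $\lambda^ts_{i\lambda}(t)=(b_{i\lambda}(q)\xi_i)(t)$. It is finitely supported in $t\ge0$, and $\|s_{i\lambda}\|_{\ell^1}\le cT$. We have
\begin{equation}\label{eq:demod}
(1-\lambda q)[\lambda^ts(t)]=\lambda^t\Delta s(t),
\end{equation}
and $\pi_i^\circ$ divides $(1-\lambda q)^kb_{i\lambda}$. Hence \eqref{eq:xi} gives $\|\Delta^ks_{i\lambda}\|_{\ell^1}\le c(1+D)$, and \eqref{eq:LK} gives $\|\Delta s_{i\lambda}\|_{\ell^1}\le cE$.

The difference between $M_i(q)[\lambda^ts_{i\lambda}(t)]$ and $s_{i\lambda}(t)\lambda^tM_i(\lambda^{-1})$ is a combination of finitely many increments $s_{i\lambda}(t-j)-s_{i\lambda}(t)$ with bounded coefficients. Its $\ell^1$ norm is thus at most $cE$. Summing and taking real parts, $\tilde e$ is within $cE$ in $\ell^1$ of
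\[
\re\sum_{i,\lambda}s_{i\lambda}(t)\,\lambda^tM_i(\lambda^{-1}).
\]
By Proposition~\ref{prop:index}, this equals $\Phi(t)\theta^\circ_t$, where $\theta^\circ_t$ is a fixed real-linear function of the $s_{i\lambda}(t)$. In particular, $\theta^\circ_{-1}=0$ and $\|\Delta\theta^\circ\|_{\ell^1}\le cE$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:perf}]
Admissibility follows from Lemma~\ref{lem:track}. Let $z^\circ$ attain $J_T^*$, and let $e\doteq z^\circ-r$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
D=\sum_{t<T}\|Ce(t)\|\le T^{1-1/p}(J_T^*)^{1/p}.
\end{equation}

For the harmonic planner, let $\eta_t\doteq\|w_t-r(t)-\Phi(t)\theta_t\|$. Since $r$ and the columns of $\Phi$ are trajectories,
\begin{equation}\label{eq:defect}
\|\delta_t\|\le\eta_t+\|G\|\eta_{t-1}+\|\theta_t-\theta_{t-1}\|,\qquad t\ge1.
\end{equation}
By \eqref{eq:penalty} and \eqref{eq:h}, $J_T-\Lambda$ is then at most the left-hand side of \eqref{eq:sellke}. On the right-hand side we take $\theta^\circ_t$ from Lemma~\ref{lem:harm} and use
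\[
h_t(\theta^\circ_t)\le\ell_t(z^\circ(t))+\Lambda'\|e(t)-\Phi(t)\theta^\circ_t\|.
\]
This gives $J_T\le(d+1)J_T^*+c\,T^{1-1/k}(1+D)^{1/k}$, and \eqref{eq:holder} yields the first claim.

For the block planner, fix one of the $H$ partitions. Defects occur only between blocks, where
\[
\|\delta_{b+1}\|\le\|w_{b+1}-r(b+1)\|+\|G\|\,\|w_b-r(b)\|.
\]
They are therefore covered by the end terms of \eqref{eq:block}. On each block contained in $[0,T)$, the trajectory $z^\circ$ is a candidate in \eqref{eq:block}. On the remaining block, if there is one, the defect and the difference between the stage costs add up to at most $cN$. Hence
\begin{multline*}
\sum_{t<T}\big(\ell_t(w_t)+\Lambda\|\delta_t\|\big)\\
\le J_T^*+cN+c\sum_{[a,b]\subset[0,T)}\big(\|e(a)\|+\|e(b)\|\big).
\end{multline*}
The left-hand side is convex in $(w_t)$. Each $t\ge1$ starts a block in exactly one partition and ends a block in exactly one. Averaging, and using \eqref{eq:penalty} and $H\ge N/N_0$, we obtain
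\[
J_T\le J_T^*+cN+\frac cN\sum_{t<T}\|e(t)\|.
\]
The last sum is at most $cT$. If $k=0$, it is also at most $c(1+D)$ by Lemma~\ref{lem:harm}, and \eqref{eq:holder} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shape}]
Write $\phi=\Phi\theta^\circ$. Then $h_t(\theta^\circ)=0$ for all large $t$, so the left-hand side of \eqref{eq:sellke} is bounded in $T$. Thus $\theta_t$ converges to some $\theta_\infty$, and the numbers $\eta_t$ in \eqref{eq:defect} are summable. The defects are then summable, and Lemma~\ref{lem:track} gives $z(t)-w_t\to0$. Take $\phi_\infty\doteq\Phi\theta_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:law}]
The upper bounds follow from Theorem~\ref{th:perf}. The harmonic planner is needed only when $\varepsilon\le1$, and then $\varepsilon\le\varepsilon^{1/(kp)}$. We prove the lower bounds in four steps.

\emph{Step 1: a test signal.} If $1\le k<\infty$, choose $i$ and $\lambda$, with $|\lambda|=1$, such that $(1-\lambda q)^k$ divides $\pi_i$. If $k=\infty$, choose $i$ with $\pi_i=0$, and $\lambda=1$. If $k=0$, choose $i=1$ and $\lambda=1$. Let $\phi_0\doteq M_i(\lambda^{-1})$, which is nonzero because $[-K\;\,I]M=I$ and $V$ is invertible at every point. For a real sequence $s$, define the trajectories
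\[
\phi(t)\doteq\re(\lambda^t\phi_0),\qquad z_s\doteq\re M_i(q)[\lambda^ts(t)].
\]

We claim that $b\doteq\inf_t\|\phi_x(t)\|>0$. The state part of $\phi_0$ is nonzero because $B$ has full column rank. This settles the case $\lambda=\pm1$, in which $\phi_0$ is real.

Let $\lambda$ be non-real, so that $k<\infty$, and suppose that $b=0$. Then a multiple $\psi$ of $\phi_0$ has a nonzero, purely imaginary state part. The vectors $z_1\doteq\re\psi$ and $z_2\doteq\im\psi$ lie in $\ker C$ and have state parts $0$ and some $a\ne0$. Moreover, $Gz_1=-(\im\lambda)a$ and $Gz_2=(\re\lambda)a$. The sequence
\[
\dots,\,0,\;z_1,\;-(\im\lambda)z_2-(\re\lambda)z_1,\;0,\,\dots
\]
is thus a nonzero undistorted trajectory with finite support. By \eqref{eq:smith}, one of $\pi_1,\dots,\pi_m$ is then zero, which contradicts $k<\infty$.

\emph{Step 2: episodes.} Let $n_1$ bound $n$ and the degrees of all the $M_j$ and of all nonzero $\pi_j$. Choose $\alpha_0>0$ such that $z_s$ is admissible whenever $\sup|s|\le\alpha_0$. Fix a smooth function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

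Given an integer $\tau\ge N+n_1$ and $\alpha\in(0,\alpha_0]$, we divide time into episodes of length $6\tau$. Within an episode we use the local time $-3\tau\le t<3\tau$. Let $s(t)\doteq\alpha\chi(t/\tau)$. Then $z_s$ is admissible, is supported inside the episode, and equals $\alpha\phi$ on $[-N,0]$. By \eqref{eq:smith} and \eqref{eq:demod},
\begin{equation}\label{eq:off}
\|Cz_s(t)\|\le c_1\alpha\tau^{-k},
\end{equation}
where $c_1$ does not depend on $L$ and the right-hand side is zero if $k=\infty$.

\emph{Step 3: the cost of any controller.} Take $x(0)=0$ and $r\equiv0$. In each episode, for a value $j\in\{0,1\}$ to be chosen, let
\[
f_t(z)\doteq\frac L2
\begin{cases}
\dist(z,\R\phi(t)),&-N\le t<0,\\
\|z-j\alpha\phi(0)\|,&t=0,\\
0,&\text{otherwise.}
\end{cases}
\]
The benchmark trajectory $jz_s$ pays nothing for these terms.

Fix a controller and the earlier episodes. Let $z^0$ and $z^1$ be its responses to the two values of $j$, and let $\zeta\doteq z^1-z^0$. The two scenarios first differ at $t=0$, so $\zeta_x(-N)=0$. Write $\zeta(t)=\sigma_t\phi(t)+\eta(t)$. Here $\sigma_t\phi(t)$ is the orthogonal projection of $\zeta(t)$ onto $\R\phi(t)$ for $t<0$, and $\sigma_0\doteq\alpha$. Since $\zeta$ and $\phi$ are trajectories,
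\begin{align*}
b|\sigma_{-N}|&\le\|\eta(-N)\|,\\
b|\sigma_{t+1}-\sigma_t|&\le\|G\|\,\|\eta(t)\|+\|\eta(t+1)\|.
\end{align*}
Summing gives $b\alpha\le(1+\|G\|)\sum_{t=-N}^0\|\eta(t)\|$. By the triangle inequality, the costs $f_t$ paid by $z^0$ and $z^1$ in their respective scenarios add up to at least $(L/2)\sum_t\|\eta(t)\|$. For one value of $j$, the controller therefore pays at least
\[
c_0L\alpha,\qquad c_0\doteq\frac b{4(1+\|G\|)},
\]
during the episode. Later episodes do not affect this amount, because $N<3\tau$. We choose $j$ in this way in each episode in turn.

\emph{Step 4: the parameters.} Suppose that the benchmark pays at most $\varepsilon$ per sample and at most $c_0L\alpha/2$ per episode. Then
\begin{equation}\label{eq:lower}
\cR_N(\varepsilon)\ge\frac{c_0L\alpha}{12\tau}.
\end{equation}

For $k\ge1$, take $\alpha=\alpha_0$ and $\tau=\lceil c_2\max\{N,\varepsilon^{-1/(kp)}\}\rceil$. By \eqref{eq:off}, the cost per sample is at most $\varepsilon$ if $c_2$ is large. The cost per episode is at most $6(c_1\alpha_0)^p\tau^{1-kp}$. This is at most $c_0L\alpha_0/2$ if $kp>1$ and $c_2$ is large, or if $kp=1$ and $L\ge12c_1/c_0$.

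For $k=0$, take $\tau=N+n_1$ and $\alpha=c_3\min\{\varepsilon^{1/p},1\}$, with $c_3$ small. If $p>1$ and $N\varepsilon^{1-1/p}\le1$, the cost per sample is at most $\varepsilon$. The cost per episode is at most $c\,c_3^{p-1}\alpha\le c_0L\alpha/2$.

If $k=0$ and $p=1$, then $\phi$ is constant. Take a unit vector $g$ with $\langle g,C\phi\rangle=\|C\phi\|$, and add $(\alpha\|C\phi\|-\langle g,Cz\rangle)_+$ to every $f_t$. The costs remain $L$-Lipschitz if $L\ge2\|C\|$. The sum of this term and $\|Cz\|$ is at least $\alpha\|C\phi\|$, with equality on the segment from $0$ to $\alpha\phi$. The benchmark stays within a constant multiple of $\alpha/\tau$ of that segment. Per episode it thus pays at most $6\tau\alpha\|C\phi\|+c_4\alpha$, with $c_4$ independent of $L$, while the controller pays at least $6\tau\alpha\|C\phi\|+c_0L\alpha$. The mean cost of the benchmark is at most $\varepsilon$ if $c_3$ is small, and \eqref{eq:lower} holds if $L\ge2c_4/c_0$.

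In each case, \eqref{eq:lower} is the claimed bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pure}]
The case $k=p=1$ and the upper bound on $\cR_N$ follow from Theorem~\ref{th:perf}. If $k=0$, let $w_t$ be the projection of $r(t)$ onto $\cZ$. For an optimal trajectory $z^\circ$ and $e\doteq z^\circ-r$, we have $\|w_t-r(t)\|\le\|e(t)\|$ and $\|\delta_t\|\le\|e(t)\|+\|G\|\,\|e(t-1)\|$. Lemmas~\ref{lem:track} and~\ref{lem:harm}, with $a=p$, give $J_T\le c(1+J_T^*)$.

It remains to prove the lower bound for $kp>1$, which excludes a finite ratio as in Corollary~\ref{cor:ratio}. We use Steps 1 and 2 of the previous proof with $\alpha=\alpha_0$ and $x(0)=0$, and we take $\tau$ large in terms of $N$. Let $g\doteq\phi(0)/\|\phi(0)\|$ and $\eta\doteq\alpha\|\phi(0)\|/8$.

Let $\mathcal Y$ be the set of finitely supported admissible trajectories. Choose $y^0,y^1\in\mathcal Y$ such that $\langle g,y^0(0)\rangle$ is within $\eta$ of the supremum of $\langle g,y(0)\rangle$ over $\mathcal Y$, and $\langle g,y^1(0)\rangle$ is within $\eta$ of the infimum. Let $[-n_2,n_2]$ contain both supports. Let $s'$ equal $\alpha$ on $[-n_1-n_2,n_2]$ and zero elsewhere. In each episode, the reference is one of
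\[
r^0\doteq y^0,\qquad r^1\doteq y^1-z_{s'} .
\]
Both are bounded by $2\rho_1$ and supported inside the episode.

The reference $r^0$ can be followed at no cost. For $r^1$, the benchmark uses $r^1+z_s=y^1+z_{s-s'}$. This trajectory is admissible, because $|s-s'|\le\alpha$ and $z_{s-s'}$ vanishes on $[-n_2,n_2]$. By \eqref{eq:off}, it costs at most $c\,\tau^{-kp}$ per sample.

We next show that, for any trajectory $z$ that is admissible on $[-3\tau,0]$, the point $z(0)$ is within $c/\tau$ of $y(0)$ for some $y\in\mathcal Y$. Let $v\doteq z_u-Kz_x$ and $a(t)\doteq(1+t/\tau)_+$. For $t\le0$, the trajectory $M(q)[av]$ is within $c/\tau$ of $a(t)z(t)$. After division by $1+c/(\rho_0\tau)$ it is admissible up to $t=0$. A recovery plan extends it to the required element of $\mathcal Y$.

Let $z^j$ be the response of a given controller to $r^j$, and let $\zeta\doteq(z^1-r^1)-(z^0-r^0)$. Since $z_{s'}(0)=\alpha\phi(0)$, for large $\tau$ we have
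\begin{align*}
\langle g,\zeta(0)\rangle&=\langle g,z^1(0)-y^1(0)\rangle+\langle g,y^0(0)-z^0(0)\rangle+8\eta\\
&\ge8\eta-2(\eta+c/\tau)\ge4\eta .
\end{align*}
The trajectory $\zeta$ vanishes before time $-n_3$, where $n_3\doteq N+n_1+n_2$, and so does the associated sequence $\xi$ in \eqref{eq:smith}. All the $\pi_i$ are nonzero and have degree at most $n_1$. Solving $S(q)\xi=U(q)^{-1}C\zeta$ recursively thus expresses $\zeta(0)$ as a linear function of the values $C\zeta(t)$, $-n_3\le t\le n_1$, with coefficients that do not depend on $\tau$. Consequently, for one value of $j$,
\[
\sum_{t=-n_3}^{n_1}\|C(z^j(t)-r^j(t))\|^p\ge c_N',
\]
where $c_N'>0$ does not depend on $\tau$ or on the controller. We choose $j$ in this way in each episode in turn.

Take $\tau=\lceil c_N''\,\varepsilon^{-1/(kp)}\rceil$ with $c_N''$ large. The benchmark then pays at most $\varepsilon$ per sample, and at most $c\,\tau^{1-kp}\le c_N'/2$ per episode. Hence $\cR_N(\varepsilon)\ge c_N'/(12\tau)\ge c_N\,\varepsilon^{1/(kp)}$.
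\end{proof}

\end{document}
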